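# Finding a Copositive Interval for a Parametric Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a positive semidefinite matrix $C$, a symmetric matrix $E$, and a convex cone $K$, the values of $t$ such that $x'(C+tE)x\geqslant0$ throughout $K$ form an interval $[\underline t,\bar t]$. Caron and Gould found its endpoints when $K$ is the whole space and $E$ has rank one or two. Here one expression is derived for every $K$ and $E$. For rational data and polyhedral $K$, the cost of finding $\bar t$ is classified by the inertia of $E$. With at most one negative eigenvalue, $\bar t$ is found exactly in polynomial time. With a fixed number $q\geqslant2$ of negative eigenvalues, the problem is NP-hard. If such an $E$ is negative semidefinite, relative error $\varepsilon$ is reached in time $\varepsilon^{-(q-1)/2}$ times a polynomial, and the exponent is optimal under the strong exponential time hypothesis. If it is indefinite, even approximation is NP-hard. In both cases $\bar t$ is found exactly, with high probability and in expected polynomial time, when $q$ weights in $E$ are drawn to sufficient precision from a bounded density.

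## 1. INTRODUCTION

Let $K$ be a convex cone in $\mathbb R^n$. A symmetric matrix $M$ is *$K$-copositive* if $x'Mx\geqslant0$ for all $x\in K$. Given a positive semidefinite $(n,n)$-matrix $C$ and a symmetric $(n,n)$-matrix $E$, the real numbers $t$ for which

$$C(t)=C+tE$$

is $K$-copositive form a closed interval containing zero. The problem studied here is to find its endpoints $\underline t$ and $\bar t$, which may be infinite. Throughout, $p$ and $q$ denote the numbers of positive and negative eigenvalues of $E$. (Only $\bar t$ needs to be treated, since changing the sign of $E$ reflects the interval.)

Caron and Gould [1] solved the problem for $K=\mathbb R^n$ and $E=uu'+\lambda vv'$, $\lambda=0,\pm1$. Their motivation was the parametric quadratic program

$$\text{minimize}\quad\{c'x+\tfrac12x'C(t)x\mid Ax\geqslant b\}.$$

The constraints lead naturally to a cone. If this program is feasible, it can be bounded below only when $C(t)$ is copositive on $K=\{x\mid Ax\geqslant0\}$, whereas positive semidefiniteness is not necessary.

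For $K=\mathbb R^n$, the restrictions of [1] on $C$ and $E$ have since been removed; see Väliaho [2] and Nguyen and Nguyen [3]. For other cones, the closest earlier work concerns a single matrix or a single quadratic program. Copositivity on the nonnegative orthant is co-NP-complete [4], but Jargalsaikhan [5] showed that a matrix with one negative eigenvalue can be tested by two convex quadratic programs. Quadratic programming with one negative eigenvalue is NP-hard [6, 7]. With a fixed number $k$ of negative eigenvalues, Vavasis [8] finds an $\varepsilon$-approximate solution in time $\varepsilon^{-k/2}$ times a polynomial. Kelner and Nikolova [9] obtain expected polynomial time for randomly perturbed quasiconcave objectives of fixed rank, on integral polytopes with polynomially bounded coordinates.

Theorem 3.1 below extends the result of [1] to every convex cone and every rank, and replaces its six cases by one formula. For rational data and polyhedral $K$, the following is then proved.

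1. If $q\leqslant1$, then $\bar t$ can be found exactly in polynomial time, whatever the rank of $E$.
2. If $q\geqslant2$ is fixed and $p=0$, exact computation is NP-hard. The optimal exponent of $1/\varepsilon$ for relative error $\varepsilon$ is $(q-1)/2$, the lower bound assuming the strong exponential time hypothesis.
3. If $q\geqslant2$ and $p\geqslant1$, approximation is NP-hard even within a nearly exponential factor.
4. For fixed $q$ and any $p$, both obstacles disappear when the weights of the $q$ negative terms of $E$ are random, in the sense of Theorem 4.3. All the other data may be arbitrary.

The upper bound in item 2 is the analogue for cones of the bound in [8]. To the author's knowledge the formula, the exact computation in items 1 and 4, and the matching lower bound are new. The lower bound also shows, under the same hypothesis, that the exponent in [8] cannot be reduced.

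Preliminary lemmas are collected in Section 2. The expressions for $\bar t$ are derived in Section 3, and Section 4 gives the methods of computation and the lower bounds.

## 2. BACKGROUND AND PRELIMINARY RESULTS

Euclidean and spectral norms are written $|\cdot|$, and $K^*=\{y\mid y'x\geqslant0\text{ for all }x\in K\}$. The *length* of rational data is the number of bits needed to write them. The *height* of a polynomial is the largest modulus of its coefficients. A number is found *exactly* if it is correctly reported to be $+\infty$, or is given by an integer polynomial and a rational interval in which it is the only root. Numbers so given can be compared and approximated in polynomial time.

Lemma 2.1 lists known results and is not proved here. Parts (a) and (b) can be found in Schrijver [10, Chapter 10], part (b) being Hoffman's bound. Parts (c), (d), and (e) are from [11], [12], and [13], respectively.

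LEMMA 2.1.

(a) *A rational cone $\{x\mid Ax\geqslant0\}$ is generated by finitely many integer vectors, each of length polynomial in that of $A$.*

(b) *From a rational matrix $G$ one can compute, in polynomial time, an integer $\kappa$ such that every $x\geqslant0$ is within distance $\kappa|Gx|$ of the cone $\{x\geqslant0\mid Gx=0\}$.*

(c) *A rational convex quadratic program can be solved exactly in polynomial time.*

(d) *Given a basis of a rational lattice of rank $D$, one can find in polynomial time a nonzero lattice vector whose norm is at most $2^D$ times the least possible.*

(e) *The minimal polynomial of an algebraic number can be found in polynomial time from bounds $d$ and $H$ on its degree and height, together with an approximation having a number of correct bits polynomial in $d$ and $\log H$.*

For a positive semidefinite matrix $M$, define

$$\varphi_M(w)=\sup_{x\in K}\,(2w'x-x'Mx)\in[0,+\infty].$$

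This function is convex and positively homogeneous of degree two. It takes the place of the quantity $w'x$, with $Cx=w$, used in [1].

LEMMA 2.2. *For $0\leqslant c<\infty$, the inequality $\varphi_M(w)\leqslant c$ holds if and only if $w'x\leqslant\sqrt{c\,x'Mx}$ for all $x\in K$. Also, $\varphi_M(w)=w'x$ whenever*

$$x\in K,\qquad Mx-w\in K^*,\qquad x'(Mx-w)=0.\tag{1}$$

*Proof.* The first assertion follows by maximizing $2s\,w'x-s^2x'Mx$ over $s\geqslant0$. If (1) holds and $y\in K$, then

$$2w'y-y'My\leqslant2x'My-y'My\leqslant x'Mx=w'x,$$

with equality at $y=x$. ∎

LEMMA 2.3. *Let $L$ be a matrix with $n$ columns. Then $w'x\leqslant|Lx|$ on $K$ if and only if there is a vector $\gamma$ with $|\gamma|\leqslant1$ such that $w'x\leqslant\gamma'Lx$ on $K$.*

*Proof.* Sufficiency is clear. If there is no such $\gamma$, the compact convex set $\{L'\gamma-w\mid|\gamma|\leqslant1\}$ is disjoint from $K^*$. Strict separation gives an $x$ in $K^{**}$, the closure of $K$, with $|Lx|<w'x$. By continuity, $x$ can be taken in $K$. ∎

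The next lemma is a penalty argument. It will transfer the lower bounds to the nonnegative orthant.

LEMMA 2.4. *Let $G$ and $\kappa$ be as in Lemma 2.1(b), let $Q$ be symmetric with $|Q|\leqslant\omega$, and let $\eta>0$. Put $\rho=\kappa^2(\omega+\omega^2/\eta)$. If $Q$ is copositive on $\{x\geqslant0\mid Gx=0\}$, then $Q+\eta I+\rho G'G$ is copositive on the nonnegative orthant.*

*Proof.* Given $x\geqslant0$, choose $e$ with $|e|\leqslant\kappa|Gx|$ so that $x-e$ is in the cone. Then

$$x'Qx\geqslant2e'Qx-e'Qe\geqslant-\eta|x|^2-(\omega^2/\eta+\omega)|e|^2.\qquad∎$$

The last lemma will be used to recover an exact endpoint from an approximation.

LEMMA 2.5. *Fix $q$. Let $\mathcal F$ be the set of nonzero integer polynomials $f(t,a_1,\dots,a_q)$ of height at most $H$, degree at most $n$ in $t$, and degree at most one in each $a_i$. For $0<\eta<1$ there are an integer $\nu$, given by a polynomial bound in $n$, $\log H$, and $\log(1/\eta)$, and a set $Z$ of volume at most $\eta$, with the following property. If $a\in[1,4]^q$ is within $2^{-\nu}$, in each coordinate, of a point of $[1,4]^q\setminus Z$, then*

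(a) *the leading coefficient in $t$ of each $f\in\mathcal F$ has modulus at least $2^{-\nu}$ at $a$;*

(b) *the complex roots of all the polynomials $f(\cdot,a)$, $f\in\mathcal F$, have modulus at most $2^\nu$, and any two distinct numbers among them differ by at least $2^{-\nu}$.*

*Proof.* Write "poly" for a polynomial bound in $n$, $\log H$, and $\log(1/\eta)$. For $f,g\in\mathcal F$, let $s$ be the product of the distinct irreducible factors of $fg$ in $\mathbb Z[t,a]$ that involve $t$. Let $F(a)$ be the product of the leading coefficient of $f$, the leading coefficient of $g$, and the discriminant of $s$, all with respect to $t$. (The discriminant is 1 if the degree is at most one.) Then $F$ is a nonzero integer polynomial of degree at most $d=8n$ in each variable. By Gelfond's inequality for the height of a factor [14, Section 1.6], $s$ has height at most $2^{\rm poly}$. The same is therefore true of the three factors of $F$.

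Let $0<\sigma<1$. At distance $\sigma$ or more from its roots, a univariate polynomial of degree at most $d$ has modulus at least $\sigma^d$ times that of its leading coefficient. Induction on the number of variables gives $|F|\geqslant\sigma^{qd}$ on $[1,4]^q$, outside a set of volume $O(d\sigma)$. There are at most $2^{\rm poly}$ pairs $(f,g)$, so a choice $\sigma=2^{-\rm poly}$ makes the union $Z$ of these sets have volume at most $\eta$.

The gradient of $F$ is at most $2^{\rm poly}$ on the cube. Hence, for a sufficiently large $\nu={\rm poly}$, the stated points $a$ satisfy $|F(a)|\geqslant\sigma^{qd}/2$. Each of the three factors of $F(a)$ has modulus at most $2^{\rm poly}$, and so also at least $2^{-\rm poly}$. This gives (a), and Cauchy's bound then bounds the roots. Since the leading coefficient of $fg$ is nonzero at $a$, the polynomial $s(\cdot,a)$ keeps its degree and has the same roots as $(fg)(\cdot,a)$. The expression for its discriminant as a product of squared root differences now shows that each difference is at least $2^{-\rm poly}$. Increasing $\nu$ if necessary completes the proof. ∎

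## 3. THE COPOSITIVE INTERVAL

If $q=0$, then $\bar t=+\infty$. Otherwise write $E=UU'-VV'$, where $U$ may be zero. A general expression is derived first, and two kinds of cone are then examined.

THEOREM 3.1. *For every convex cone $K$ and every positive semidefinite $C$,*

$$\bar t=\inf_{|\beta|=1}\ \sup_{|\alpha|\leqslant1}\ \frac{1-|\alpha|^2}{\varphi_C(V\beta-U\alpha)}.\tag{2}$$

*The quotient is read as $+\infty$ when its denominator is zero, and as zero when its denominator is infinite.*

*Proof.* Let $t>0$. Then $C(t)$ is $K$-copositive if and only if, for every unit vector $\beta$,

$$(V\beta)'x\leqslant\left(t^{-1}|C^{1/2}x|^2+|U'x|^2\right)^{1/2}\qquad\text{on }K.$$

By Lemma 2.3, this holds for a given $\beta$ if and only if there are $\gamma$ and $\alpha$ with $|\gamma|^2+|\alpha|^2\leqslant1$ and

$$(V\beta-U\alpha)'x\leqslant t^{-1/2}\gamma'C^{1/2}x\qquad\text{on }K.$$

For a given $\alpha$ with $|\alpha|\leqslant1$, a second application of Lemma 2.3 shows that such a $\gamma$ exists if and only if

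$$(V\beta-U\alpha)'x\leqslant\left(t^{-1}(1-|\alpha|^2)\,x'Cx\right)^{1/2}\qquad\text{on }K.$$

By Lemma 2.2 this means $t\varphi_C(V\beta-U\alpha)\leqslant1-|\alpha|^2$, that is, $t$ does not exceed the quotient in (2). Thus every positive $t\leqslant\bar t$ is at most the right side of (2), and every positive $t$ less than the right side is at most $\bar t$. ∎

### *Case 1: $K=\mathbb R^n$*

Here (1) reduces to a linear system. Thus $\varphi_C(w)=w'x$ if $Cx=w$, and $\varphi_C(w)=+\infty$ if $w$ is outside the range $R(C)$. The expressions of [1] are recovered as follows, for independent $u$ and $v$.

Let $E=uu'-vv'$. Only the values of $\alpha$ with $v-\alpha u\in R(C)$ contribute to (2). If there are none, then $\bar t=0$. If there is exactly one, and $Cx=v-\alpha u$, then

$$\bar t=\max\{0,1-\alpha^2\}/(v-\alpha u)'x.$$

Otherwise $Cx=u$ and $Cy=v$ are both solvable, and maximizing over $\alpha$ gives the positive root of

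$$(1+tu'x)(1-tv'y)+t^2(u'y)^2=0.$$

If $E=uu'+vv'$, then (2) applied to $-E$ gives $\underline t=-1/\sup_{|\beta|=1}\varphi_C(\beta_1u+\beta_2v)$. The supremum is infinite unless $u,v\in R(C)$, and in that event it is the larger eigenvalue of $[u,v]'[x,y]$. Setting $v=0$ covers rank one.

### *Case 2: $K$ is polyhedral*

In this case $\bar t$ is an endpoint of an ordinary positive semidefinite interval on a suitable subspace. The proof uses the classical device of a minimal noncopositive submatrix [15].

THEOREM 3.2. *Suppose that $K$ is generated by finitely many vectors and that $\bar t<\infty$. There is a matrix $B$, whose columns are linearly independent generators, such that $\bar t$ is the largest $t$ for which $B'C(t)B$ is positive semidefinite. Moreover, $\det(B'C(t)B)$ is a nonzero polynomial, of degree at most the rank of $E$, which vanishes at $\bar t$.*

*Proof.* For $t>\bar t$, choose a matrix $B$ of as few generators as possible such that $M=B'C(t)B$ is not copositive on the orthant. Let $y$ minimize $y'My$ among nonnegative unit vectors, with value $\mu<0$. Minimality of $B$ implies $y>0$, and hence $My=\mu y$.

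Suppose that $z\ne0$, $z'y=0$, and $z'Mz\leqslant0$. Then $z$ has a negative component, so for some $s>0$ the vector $y+sz$ is nonnegative and has a zero component. The form has value $\mu+s^2z'Mz<0$ there, contrary to minimality. Thus every eigenvalue of $M$ other than $\mu$ is positive. In particular, $M$ is nonsingular and $B$ has independent columns.

One matrix $B$ occurs for a whole sequence $t_j\downarrow\bar t$. Since $C(\bar t)$ is $K$-copositive, the corresponding least eigenvalues satisfy

$$-(t_j-\bar t)|B'EB|\leqslant\mu_j<0.$$

The least eigenvalue of $B'C(\bar t)B$ is therefore zero. The assertions follow, the degree bound holding because $B'EB$ has rank at most that of $E$. ∎

When $E$ has rank at most two, a finite endpoint is thus still the root of a quadratic. The difficulty is that there may be exponentially many candidates for $B$.

## 4. COMPUTATION OF THE INTERVAL

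From now on $K=\{x\mid Ax\geqslant0\}$ and the data are rational, of length $\ell$. Symmetric Gaussian elimination, followed by scaling with powers of two, gives in polynomial time a rational representation

$$E=P-\sum_{i=1}^q\frac{v_iv_i'}{a_i},\qquad a\in[1,4]^q,\tag{3}$$

where $P$ is positive semidefinite of rank $p$. Put $V=[v_1,\dots,v_q]$. The endpoint is written $\bar t(a)$ when it is regarded as a function of the positive weights $a$. It is nondecreasing in each weight.

For $B$ as in Theorem 3.2, the determinant of $B'C(t)B$ is affine in each $1/a_i$. Multiply it by $a_1\cdots a_q$ and clear denominators. With Lemma 2.1(a), this gives the following fact.

**(R)** *If $\bar t(a)$ is finite, it is a root of $f_B(\cdot,a)\not\equiv0$, where $f_B(t,a)$ is an integer polynomial of degree at most $n$ in $t$ and at most one in each $a_i$. Its height is at most a computable $H_0$, with $\log H_0$ polynomial in the length of $A,C,P,V$ and independent of $a$.*

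### *Case 1: $q\leqslant1$*

THEOREM 4.1. *If $q\leqslant1$, then $\bar t$ can be found exactly in polynomial time.*

*Proof.* Let $q=1$ and $t>0$. As in [5], homogeneity shows that $t\leqslant\bar t$ if and only if, for both signs,

$$\min\{x'(C+tP)x\mid Ax\geqslant0,\ v_1'x=\pm1\}\geqslant t/a_1,$$

an empty minimum being $+\infty$. For rational $t$, Lemma 2.1(c) decides this in polynomial time.

By (R), a finite $\bar t$ is a root of a nonzero integer polynomial of degree at most $n$ and height at most a known $H_1$, with $\log H_1$ polynomial in $\ell$. A nonzero root has modulus between $1/(1+H_1)$ and $1+H_1$. Tests at $1/(2+H_1)$ and $2+H_1$ therefore detect $\bar t=0$ and $\bar t=+\infty$. Otherwise the minimal polynomial of $\bar t$ has height at most $2^{O(n)}H_1$. Polynomially many bisection steps then give enough bits to apply Lemma 2.1(e) and to isolate $\bar t$. ∎

### *Case 2: $q\geqslant2$; enclosure of the endpoint*

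For the rest of the paper $q$ is fixed, and implied constants and polynomials may depend on it. Let $S$ be the surface of the cube $[-1,1]^q$, and put

$$\|\beta\|_a^2=\sum_ia_i\beta_i^2,\qquad\psi_t(\beta)=\varphi_{C/t+P}(V\beta)\quad(t>0).$$

The function $\psi_t(\beta)$ is convex in $\beta$ and nondecreasing in $t$. Since $\sum_i(v_i'x)^2/a_i=\max_\beta(2\beta'V'x-\|\beta\|_a^2)$, homogeneity gives

$$t\leqslant\bar t(a)\iff\psi_t(\beta)\leqslant\|\beta\|_a^2\ \text{ for all }\beta\in S.\tag{4}$$

For $c>0$, let $T(\beta,c)$ be the upper endpoint when $K$ is replaced by $\{x\in K\mid\beta'V'x\geqslant0\}$ and $E$ by $P-V\beta\beta'V'/c$. Theorem 4.1 evaluates $T$ exactly at rational arguments. By Lemma 2.2,

$$t\leqslant T(\beta,c)\iff\psi_t(\beta)\leqslant c.\tag{5}$$

The method is of the branch and bound type familiar in nonconvex programming [16]. For $h$ a power of $\frac12$, the grid $h\mathbb Z^q$ divides the facets of the cube into *cells* of side $h$. Let $0<\varepsilon\leqslant\frac14$. Start with the largest $h$ such that $qh^2\leqslant\frac14$, with all cells active, and with $t_U=+\infty$. Repeat the following stage.

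1. Replace $t_U$ by the minimum of $t_U$ and the values $T(g,\|g\|_a^2)$ at all corners $g$ of active cells.
2. For each active cell $X$, let $t_X$ be the minimum of $T(g,\|g\|_a^2-qh^2)$ over its corners. Discard $X$ if $t_X\geqslant t_U$.
3. If $qh^2\leqslant\varepsilon$, let $t_L$ be the minimum of $t_U$ and the remaining $t_X$, and stop. Otherwise halve $h$ and subdivide the remaining cells.

The average cost will be measured in the bounded density model of smoothed analysis [17]. For $\Phi\geqslant1$, the weights $a$ are called *$\Phi$-random to $R$ places* if they are obtained by rounding down, to $R$ binary places, a random vector $a^*\in[1,4]^q$ with density at most $\Phi$. For example, a uniform perturbation of given weights within a cube of side $\sigma\leqslant1$ has $\Phi=\sigma^{-q}$. Put $\theta(t)=t/(1+t)$, with $\theta(+\infty)=1$.

THEOREM 4.2. *The method evaluates $T$ at most $O(\varepsilon^{-(q-1)/2})$ times, each in time polynomial in the input length and $\log(1/\varepsilon)$, and*

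$$\bar t((1-\varepsilon)a)\leqslant t_L\leqslant\bar t(a)\leqslant t_U\leqslant\bar t((1+\varepsilon)a).\tag{6}$$

*In particular, if $p=0$, then $\bar t\leqslant t_U\leqslant(1+\varepsilon)\bar t$. For any $p$, if $a$ is $\Phi$-random to $R$ places and $2^{-R}\leqslant\varepsilon/(4q)$, then the expected number of evaluations is $O(\Phi\log^q(1/\varepsilon))$, and the expected value of $\theta(t_U)-\theta(t_L)$ is $O(\Phi\varepsilon)$.*

*Proof.* Every stage has $qh^2>\varepsilon/4$ and at most $O(h^{1-q})$ cells. Summing over the stages gives the first bound.

A point $\beta$ of a cell is the mean of a random corner $g$, each coordinate of which has variance at most $h^2/4$. The mean of $\|g\|_a^2$ is therefore at most $\|\beta\|_a^2+qh^2$. By convexity and (5),

$$\psi_t(\beta)\leqslant\|\beta\|_a^2\qquad(\beta\in X,\ 0<t\leqslant t_X).\tag{7}$$

Apply the same averaging to the active cells, and apply (7) to the cells already discarded. Since $t_U$ never increases, after step 1 of any stage

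$$\psi_t(\beta)\leqslant\|\beta\|_a^2+qh^2\qquad(\beta\in S,\ 0<t\leqslant t_U).\tag{8}$$

Every point of $S$ lies in a discarded or remaining cell with $t_X\geqslant t_L$, so (4) and (7) give $t_L\leqslant\bar t(a)$. By (4) and (5), $\bar t(ca)\leqslant T(g,c\|g\|_a^2)$ for all $c>0$ and $g\in S$. Taking $c=1$ gives $\bar t(a)\leqslant t_U$. At the last stage $qh^2\leqslant\varepsilon\|\beta\|_a^2$ on $S$. Hence $c=1-\varepsilon$ gives the first inequality in (6), and (8) gives the last. If $P=0$, then $\bar t(ca)=c\,\bar t(a)$.

Now let $a$ be random, and consider a stage with side $h$. On $S$, the quantities $\|\beta\|_a^2$ and $\|\beta\|_{a^*}^2$ differ by at most $qh^2$. If a cell $X$ survives, choose a rational $t$ with $t_X<t<t_U$. By (5) and (8), some corner $g$ of $X$ satisfies

$$\psi_t(g)>\|g\|_{a^*}^2-2qh^2,\qquad\psi_t(\beta)\leqslant\|\beta\|_{a^*}^2+2qh^2\quad(\beta\in S).\tag{9}$$

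Let $\Omega_g$ be the set of $a^*\in[1,4]^q$ for which (9) holds with some rational $t>0$. It is a Borel set, and it does not depend on the course of the method.

Suppose that $\hat a,\tilde a\in\Omega_g$ and that $\|g\|_{\hat a}^2=\|g\|_{\tilde a}^2=c$. Take the smaller of their two values of $t$. Since $c$ is common and $\psi_t$ is monotone, (9) holds at this $t$ for both vectors. If $|g_i|<1$, then $g\pm he_i\in S$, where $e_i$ is the $i$th unit vector, and

$$2c-4qh^2<2\psi_t(g)\leqslant\psi_t(g+he_i)+\psi_t(g-he_i)\leqslant2c+2hg_i(\hat a_i-\tilde a_i)+(8+4q)h^2.$$

This and the inequality with $\hat a$ and $\tilde a$ interchanged give

$$|g_i|\,|\hat a_i-\tilde a_i|\leqslant(4q+4)h.\tag{10}$$

Choose $j$ with $|g_j|=1$. Replacing the coordinate $a_j^*$ by $\|g\|_{a^*}^2\in[1,4q]$ is a linear change of variables with determinant one. By (10) and Fubini's theorem,

$$\operatorname{vol}\Omega_g\leqslant4q\prod_{i\ne j}m(g_i),$$

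where $m(s)=(4q+4)h/|s|$ for $0<|s|<1$, and $m(0)=m(\pm1)=3$. The sum of $m(s)$ over the grid points of $[-1,1]$ is $O(\log(1/h))$. Hence the volumes of all the $\Omega_g$ sum to $O(\log^{q-1}(1/h))$. Each $g$ is a corner of $O(1)$ cells, so the expected number of surviving cells is $O(\Phi\log^{q-1}(1/h))$. The first stage has $O(1)$ cells, each survivor produces $O(1)$ new ones, and there are $O(\log(1/\varepsilon))$ stages. This proves the bound on the expected work.

Finally, put $F(a)=\theta(\bar t(a))$, which is measurable by (4). Since $(1-\varepsilon)a^*\leqslant a\leqslant a^*$, (6) gives

$$\theta(t_U)-\theta(t_L)\leqslant F((1+\varepsilon)a^*)-F((1-2\varepsilon)a^*).$$

The right side is nonnegative, so its expectation is at most $\Phi$ times its integral over $[1,4]^q$. As $0\leqslant F\leqslant1$, a change of scale shows that the integral of each term differs from that of $F$ by $O(\varepsilon)$. ∎

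### *Case 3: $q\geqslant2$; exact computation for random weights*

Lemma 2.1(e) cannot simply be applied to the enclosure. The precision it requires grows faster than the number $R$ of random places, while Theorem 4.2 controls the work only up to a precision of about $R$ bits. The remedy is to look for a polynomial relation between $\bar t$ and $a$ jointly. By (R), there is one whose height does not depend on $R$.

THEOREM 4.3. *Fix $q\geqslant2$. There are an algorithm and a polynomial $R_0$ with the following property. Let $A,C,P,V$ be any rational data of length $\ell$, with $C$ and $P$ positive semidefinite, and let $\Phi\geqslant1$ and $0<\delta<\frac12$ be given. If the weights in (3) are $\Phi$-random to $R\geqslant R_0(\ell,\log(\Phi/\delta))$ places, then the algorithm finds $\bar t(a)$ exactly with probability at least $1-\delta$. Its expected time is at most $\Phi$ times a polynomial in $\ell$, $R$, and $\log(\Phi/\delta)$.*

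*Proof.* The parameters are chosen in the following order. Put $D=(n+1)2^q$ and $H=2^D(D+1)H_0$. Take $\nu$ and $Z$ from Lemma 2.5, with $\eta=\delta/(2\Phi)$. Put $W=2H\,2^{\nu+n(\nu+2)}$, and let $b\geqslant\nu+2$ be the least integer with

$$2^b\geqslant W\,DH_0\,4^q\,n(2^\nu+1)^n.$$

Put $\zeta=2^{-b-2\nu-5}$, and let $\varepsilon$ be a sufficiently small constant multiple of $\delta\zeta/\Phi$. Finally, take $R_0\geqslant\max\{\nu,\log_2(4q/\varepsilon)\}$. The quantities $\nu$, $b$, $\log W$, and $\log(1/\varepsilon)$ are polynomially bounded in $\ell$ and $\log(\Phi/\delta)$.

Run the method of Case 2. By Theorem 4.2 and Markov's inequality, with probability at least $1-\delta$ both $a^*\notin Z$ and $\theta(t_U)-\theta(t_L)\leqslant\zeta$. The remaining steps always take polynomial time. They are now shown to be correct on this event.

By (R) and Lemma 2.5(b), a finite $\bar t$ is at most $2^\nu$. If $t_L>2^\nu$, report $+\infty$. Otherwise $1/(1+t_U)\geqslant2^{-\nu-1}-\zeta\geqslant2^{-\nu-2}$, and so

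$$t_U-t_L\leqslant\zeta(1+t_U)(1+t_L)\leqslant2^{-b-1}.$$

Rounding $t_L$ therefore gives a rational $\hat t$ with $|\hat t-\bar t|\leqslant2^{-b}$.

To each integer polynomial $f(t,a)$ with the degree bounds in (R), associate the vector formed by its $D$ coefficients and the number $Wf(\hat t,a)$. These vectors form a lattice of rank $D$. The mean value theorem and the choice of $b$ give $|Wf_B(\hat t,a)|\leqslant1$, so the lattice has a nonzero vector of norm at most $(D+1)H_0$. Lemma 2.1(d) then finds an $f\in\mathcal F$ with

$$|f(\hat t,a)|\leqslant H/W<2^{-\nu}2^{-n(\nu+2)}.$$

By Lemma 2.5(a), $f(\cdot,a)$ has a root within $2^{-\nu-2}$ of $\hat t$. This root is within $2^{-\nu-1}$ of $\bar t$, which is a root of $f_B(\cdot,a)$. By Lemma 2.5(b) the two are equal, and $f(\cdot,a)$ has no other root in $[\hat t-2^{-\nu-2},\hat t+2^{-\nu-2}]$. Report this interval and the polynomial $f(\cdot,a)$, with denominators cleared. ∎

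### *Case 4: $q\geqslant2$; lower bounds*

The strong exponential time hypothesis (SETH) [18] is used only through the following consequence: for no $\delta>0$ can satisfiability of formulas in conjunctive normal form with $N$ variables be decided in time $2^{(1-\delta)N}$ times a polynomial in their length. A number $\hat t$ approximates $\bar t$ *within a factor* $c$ if $\hat t/c\leqslant\bar t\leqslant c\hat t$.

THEOREM 4.4. *Fix $p\geqslant0$, $q\geqslant2$, and $0<\delta<1$. The following hold even when $K$ is the nonnegative orthant and $C$ is positive definite.*

(a) *It is NP-hard to decide whether $\bar t$ is less than a given rational number.*

(b) *If $p=0$ and SETH holds, no algorithm approximates $\bar t$ within a factor $1+\varepsilon$ in time $\varepsilon^{-(1-\delta)(q-1)/2}$ times a polynomial in $\ell$.*

(c) *If $p\geqslant1$, it is NP-hard to approximate $\bar t$ within a factor $2^{\ell^{1-\delta}}$.*

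*Proof.* The idea of placing the solutions of a combinatorial problem on a parabola comes from Pardalos and Vavasis [6] and Matsui [7]. To obtain the sharp exponent, the solutions must be packed almost as densely as possible. This is done with digits of $r$ bits, separated by two unused bits.

Let a formula with $N$ variables be given, and fix an integer $r\geqslant2/\delta$. Put $k=q-1$, $J=\lceil N/(kr)\rceil$, and $\Lambda=2^{r+2}$. After adding dummy variables, divide the variables into blocks of size $r$, indexed by $1\leqslant i\leqslant k$ and $1\leqslant j\leqslant J$. Identify the assignments to a block with the digits $d=0,\dots,2^r-1$. Consider nonnegative variables satisfying

$$\sum_d\lambda_{ijd}=1,\qquad\xi_{ijd}\leqslant\tfrac14\lambda_{ijd},\qquad y_{ij}=\sum_d\xi_{ijd},\qquad y_{iJ}=0,$$

$$\Lambda y_{i,j-1}=y_{ij}+\sum_dd\lambda_{ijd},\qquad z=\sum_{i,j,d}\Lambda^{-2j}(d^2\lambda_{ijd}+2d\xi_{ijd}).$$

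For each clause, require also that $\sum\lambda_{ijd}\geqslant1$, the sum being over those triples for which assignment $d$ to block $(i,j)$ satisfies the clause. These conditions define a polytope $\Pi$, possibly empty, on which $0\leqslant z\leqslant k$. Put $y=(y_{10},\dots,y_{k0})'$.

Write $m_{ij}=\sum_dd\lambda_{ijd}$. Squaring the recurrence and summing gives

$$y_{i0}^2=\sum_j\Lambda^{-2j}(m_{ij}^2+2m_{ij}y_{ij}).$$

Consequently $z-|y|^2=\sum_{i,j}\Lambda^{-2j}\Delta_{ij}$, where, with the block indices suppressed,

$$\Delta=\sum_{d<e}\left[(e-d)^2\lambda_d\lambda_e+2(e-d)(\lambda_d\xi_e-\lambda_e\xi_d)\right].$$

Since $0\leqslant\xi_d\leqslant\lambda_d/4$,

$$\Delta\geqslant\tfrac12\sum_{d<e}\lambda_d\lambda_e=\tfrac14\Big(1-\sum_d\lambda_d^2\Big)\geqslant\tfrac14\Big(1-\max_d\lambda_d\Big).\tag{11}$$

Suppose that the formula has a satisfying assignment, with digits $d_{ij}$. Define $y_{i,j-1}=(y_{ij}+d_{ij})/\Lambda$, starting from $y_{iJ}=0$. Then every $y_{ij}\leqslant\frac14$. Set $\lambda_{ijd}=1$ and $\xi_{ijd}=y_{ij}$ for $d=d_{ij}$, and set both to zero for other $d$. This gives a point of $\Pi$ at which every $\Delta_{ij}$ vanishes, so that $z=|y|^2$.

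Suppose instead that the formula is unsatisfiable. At any point of $\Pi$, choose in each block a digit of greatest weight $\lambda_{ijd}$. The resulting assignment violates some clause, and the inequality for that clause gives $\sum_{i,j}(1-\max_d\lambda_{ijd})\geqslant1$. By (11),

$$z-|y|^2\geqslant\tfrac14\Lambda^{-2J}\qquad\text{on }\Pi.\tag{12}$$

Introduce slack variables, and replace each constant term 1 by a new variable $\tau\geqslant0$. This gives a cone $K_0=\{x\geqslant0\mid Gx=0\}$ whose section $\tau=1$ is $\Pi$, and in which $\tau=0$ forces $x=0$. Define a vector $s$ and a matrix $V$ with $q$ columns by

$$s'x=\tau+z,\qquad V'x=(\tau-z,\ 2y')'.$$

The columns of $[s,V]$ are independent, and $(s'x)^2-|V'x|^2=4(\tau z-|y|^2)$. In particular, $|V'x|\leqslant s'x\leqslant q$ on $\Pi$. Put

$$\varepsilon_0=\Lambda^{-2J}/q^2,\qquad Q=ss'-(1+\varepsilon_0)VV'.$$

If the formula is unsatisfiable, (12) shows that $Q$ is $K_0$-copositive. If it is satisfiable, there is an $x_0\in\Pi$ with $|V'x_0|=s'x_0\geqslant1$. Every coordinate is at most $kJ$ on $\Pi$, so there is a rational $\eta>0$, of polynomial length and computable in polynomial time, with $\eta|x|^2\leqslant\varepsilon_0/2$ on $\Pi$.

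For $p=0$, take $\rho$ from Lemma 2.4 for the matrix $Q$, and set

$$C=ss'+\eta I+\rho G'G,\qquad E=-VV'.$$

On the orthant, an unsatisfiable formula gives $\bar t\geqslant1+\varepsilon_0$, by Lemma 2.4. A satisfiable formula gives $\bar t\leqslant x_0'Cx_0/|V'x_0|^2\leqslant1+\varepsilon_0/2$. The construction takes polynomial time, which proves (a) for $p=0$.

Approximation with $\varepsilon=\varepsilon_0/8$ distinguishes the two cases. Since $kJ\leqslant N/r+k$,

$$\varepsilon^{-(1-\delta)k/2}=O\big(\Lambda^{(1-\delta)kJ}\big)=O\big(2^{(1-\delta)(1+2/r)N}\big)=O\big(2^{(1-\delta^2)N}\big).$$

This proves (b).

For $p=1$, let $b$ be a positive integer, take $\rho$ from Lemma 2.4 for the matrix $2^bQ$, and set

$$C=\eta I+\rho G'G,\qquad E=Q.$$

An unsatisfiable formula gives $\bar t\geqslant2^b$. A satisfiable formula gives $x_0'Cx_0\leqslant\varepsilon_0/2$ and $x_0'Ex_0\leqslant-\varepsilon_0$, so that $\bar t\leqslant\frac12$. The length $\ell$ is at most $b$ times a polynomial in the length of the formula. A sufficiently large polynomial value of $b$ therefore satisfies $b>2\ell^{1-\delta}$, and the stated approximation then distinguishes the two cases. For $p>1$, append an identity block of order $p-1$ to both $C$ and $E$, which leaves $\bar t$ unchanged. This proves (c) and completes (a). ∎

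The same construction applies to quadratic programming. The concave function $f=z-|y|^2$ has $k$ negative eigenvalues and takes values in $[0,k]$ on $\Pi$. If $\Pi$ is nonempty, a point with $f-f_{\min}\leqslant\varepsilon(f_{\max}-f_{\min})$, for $\varepsilon=\Lambda^{-2J}/(8k)$, decides satisfiability by (12). Under SETH, therefore, the exponent $k/2$ in [8] cannot be reduced for any fixed $k\geqslant1$.

Table 1 collects the results of this section.

TABLE 1
THE UPPER ENDPOINT ON A RATIONAL POLYHEDRAL CONE

| Inertia of $E$ | Exact value | Approximation | Exact value, random weights |
|---|---|---|---|
| $q\leqslant1$, any $p$ | Polynomial time | Polynomial time | Polynomial time |
| Fixed $q\geqslant2$, $p=0$ | NP-hard | Exponent $(q-1)/2$ in $1/\varepsilon$, optimal under SETH | Expected polynomial timeᵃ |
| Fixed $q\geqslant2$, $p\geqslant1$ | NP-hard | NP-hard within $2^{\ell^{1-\delta}}$ | Expected polynomial timeᵃ |

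ᵃ With the density, precision, and error probability of Theorem 4.3.

For the matrices $E=uu'+\lambda vv'$ of [1], with $\lambda=0,\pm1$, every endpoint but one can thus be found exactly in polynomial time on any rational polyhedral cone. The exception is $\underline t$ for $\lambda=1$. It is NP-hard to find exactly, and under SETH the optimal exponent of $1/\varepsilon$ for approximating it is $\frac12$.
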